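# Fully polynomial approximation of optimal stopping and control on semi-Markov processes with finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of optimal stopping times and policies for semi-Markov processes with finite horizon. States and actions are finite, decisions are taken at jump epochs, and nonnegative running and lump costs (or rewards) are charged before the horizon. When the sojourn laws are finite lists and all data are written in binary, we give a deterministic fully polynomial time approximation scheme for the value and for a policy, which may be randomized. The error is relative, the horizon is not relaxed, and the process may jump exponentially many times. In particular, there is such a scheme for the maximal probability of reaching a target within a budget in a finite Markov decision process with nonnegative integer weights. For general sojourn laws with efficiently computable integrated distribution functions, the result holds up to an additive error and a shift of the horizon, both exponentially small. The running time is then polylogarithmic in a bound on the expected number of jumps. For optimal stopping no shift is needed, and the output is a deterministic threshold rule. If a cost is charged at the horizon itself, no polynomial time algorithm achieves any finite ratio.

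*Keywords:* optimal stopping; semi-Markov decision process; deadline; approximation scheme; randomized rounding

## 1. Introduction

Many stopping and control problems come with a deadline: a lease ends, a machine is retired, a delivery falls due. When the times between events follow general laws, the natural models are semi-Markov processes (SMPs) and semi-Markov decision processes (SMDPs) with finite horizon. These decision models go back to Jewell [11], and successive approximations for them were developed by Mamer [15] and Huang & Guo [10]. Optimal stopping of SMPs with infinite horizon was studied by Boshuizen & Gouweleeuw [3] and Chen et al. [4].

Our starting point is the work of Chen, Guo & Liao [5] on stopping with a finite horizon $T$. They reduce the problem to an SMDP, show that a hitting time is optimal, and approximate it by value iteration. Their iteration bound requires every sojourn to outlast the horizon with probability bounded away from zero. For unit-rate exponential sojourns the bound grows exponentially in $T$. More fundamentally, the $k$th value iterate accounts for only $k$ jumps, and tabulating the value at all integer times takes $T$ steps. Both counts can be exponential in the length of the data. It is therefore natural to ask whether nearly optimal decisions can be computed in polynomial time.

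Exact computation is hard. Haase & Kiefer [7] proved that it is PSPACE-hard to compare the optimal probability of staying within a budget with a given number. Balaji et al. [1] proved that finding an optimal action in a Markov decision process with a binary horizon is EXPTIME-complete.

A *fully polynomial time approximation scheme* (FPTAS) achieves relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Such schemes are known for counting knapsack solutions (Gopalan et al. [6]) and for monotone stochastic dynamic programs (Halman et al. [8]). Hoy & Nikolova [9] give an additive scheme for adaptive routing. These running times grow polynomially with the number of stages. Jiang & Zhao [12] remove that dependence for the stochastic unbounded min-knapsack problem, a model with one state. For stochastic knapsack problems, the schemes of Bhalgat et al. [2] and Li & Yuan [14] enlarge the capacity by a factor $1+\varepsilon$. In our setting such a change of horizon can turn a zero value into a large one. To our knowledge, no FPTAS was known for models with an arbitrary transition graph and an unrelaxed binary horizon.

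We prove the following for finite models with nonnegative costs or rewards charged before the horizon.

- If the sojourn laws are finite lists of integers, there is an FPTAS, both for minimization and for maximization (Theorem 3.8). This gives an FPTAS for maximizing the probability of reaching a target within a budget (Corollary 3.9).
- For general sojourn laws satisfying a computability assumption, the same holds up to an additive error and a shift of the horizon of normalized size $2^{-p}$. The running time is polynomial in $p$, which must be at least the logarithm of a bound on the jump frequency (Theorem 3.7).
- For the stopping problem of [5], under the same assumptions, no shift is needed and one threshold per state suffices (Theorem 4.1).

The polynomials have high degree, and we have not tried to optimize them.

The method is to round sojourn times at random to a grid, preserving their means. A stretch of jumps that are all rounded to zero is handled by one linear program. After $K$ nonzero steps on a grid of width $h$, the clock has moved by at least $Kh$, while its error is only about $\sqrt K h$. The value function is monotone, so it must be nearly flat, on the scale of this error, at one of the points visited. At that point we can double the grid width, and add a safety margin for the coming errors, at almost no cost. Logarithmically many doublings exhaust the horizon.

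Mean-preserving rounding appears in [2, 14], and the compression of monotone functions is taken from [8]. The new ingredient is the repeated coarsening of the clock at flat points.

Section 2 describes the stopping problem and the input. Section 3 develops the scheme for SMDPs. Section 4 applies it to stopping times and shows two limits of the result.

## 2. Optimal stopping problem on semi-Markov processes

**Notation.** We write $u\wedge v=\min\{u,v\}$ and $s^+=\max\{s,0\}$, and $\|\cdot\|$ is the supremum norm.

Let $E$ be a finite set. A semi-Markov kernel $Q(t,y|x)$ gives the probability that a sojourn in $x$ lasts at most $t$ and ends with a jump to $y$. We assume $Q(0,E|x)=0$ and $Q(\infty,E|x)=1$. Let $X_n$ be the successive states, $T_n$ the sojourn times and $S_n=T_1+\dots+T_n$. Put $X(t)=X_n$ for $S_n\le t<S_{n+1}$, and $S_\infty=\infty$.

Let $c\ge0$ be the cost rate and $g\ge0$ the penalty for stopping. For a stopping time $\tau\in\mathbb N\cup\{\infty\}$ of the sequence $(T_n,X_n)$, define
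$$V^\tau(s,x)=\mathbb E_x\Big[\int_0^{S_\tau\wedge s}c(X(t))\,dt+g(X_\tau)\mathbf 1_{\{S_\tau<s\}}\Big],\qquad V^*=\inf_\tau V^\tau .$$

Since $E$ is finite, there are $\delta_0,\epsilon_0>0$ with $Q(\delta_0,E|x)\le1-\epsilon_0$ for all $x$. Under this condition, [5, Section 4] proves that $V^*=\lim_k\mathbb G^k0$ and $V^*=\mathbb GV^*$, where
$$\mathbb Gv(s,x)=\min\Big\{g(x),\ c(x)\int_0^s(1-Q(t,E|x))\,dt+\sum_y\int_{[0,s]}v(s-t,y)\,Q(dt,y|x)\Big\}.\tag{2.1}$$

We fix a horizon $T>0$ and specify how the model is given.

**Assumption 2.1.** The model has a description of length $\ell$, which lists the states, the rational costs and the rational horizon $T$. For rational $t\in[0,3T]$, the integral
$$I(t,y|x)=\int_0^tQ(v,y|x)\,dv$$
can be computed within $2^{-k}$ in time polynomial in $\ell$, $k$ and the length of $t$.

This holds, for example, for finite mixtures of point masses, uniform laws and exponential laws with rational parameters.

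**Definition 2.2.**

(a) An integer $p\ge1$ is *admissible* if $\int_0^T(1-Q(t,E|x))\,dt\ge2^{-p}T$ for all $x$.

(b) The model is *explicit* if $T$ is a positive integer, the costs are rational, and each $Q(\cdot,\cdot|x)$ is a finite list of outcomes. An outcome consists of a next state, a positive integer sojourn time and a positive rational probability. All numbers are written in binary.

If $\delta_0\le T$, every positive integer $p\ge\log_2(T/(\epsilon_0\delta_0))$ is admissible. An explicit model satisfies Assumption 2.1, and for it every positive integer $p\ge\log_2T$ is admissible.

## 3. On semi-Markov decision processes

Let $E$ have $m$ states, with finite action sets $A(x)$ and a kernel $Q(t,y|x,a)$. There is a cost rate $c(x,a)\ge0$, and a lump cost $g(x,a)\ge0$ paid at each decision taken before the horizon. Assumption 2.1 and Definition 2.2 apply with $(x,a)$ in place of $x$.

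At the $n$th epoch an independent variable $\xi_n$, uniform on $[0,1)$, is revealed. Let $\mathcal F_n$ be generated by $X_0,\xi_0,T_1,X_1,\xi_1,\dots,T_n,X_n,\xi_n$. A policy $\pi$ chooses $\mathcal F_n$-measurable actions $A_n\in A(X_n)$. This includes all randomized history-dependent policies. A policy designed for one horizon can be evaluated at any other horizon $s\in\mathbb R$. Its expected cost is
$$U^\pi(s,x)=\mathbb E^\pi_x\sum_{n\ge0}r(s-S_n,X_n,A_n),$$
where
$$r(s,x,a)=g(x,a)\mathbf 1_{\{s>0\}}+c(x,a)\int_0^{s^+}(1-Q(t,E|x,a))\,dt .$$

We treat two problems together. For minimization put $\sigma=1$ and $\operatorname{opt}=\inf$. For maximization put $\sigma=-1$ and $\operatorname{opt}=\sup$. The value function is $U^*=\operatorname{opt}_\pi U^\pi$.

Let $C=\|g\|+2T\|c\|$, which we may assume positive. **Through Theorem 3.7, time is measured in units of $T$ and cost in units of $C$.** Thus $T=1$, and $0\le r(s,x,a)\le1$ for $s\le2$. Fix an admissible $p$ and put
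$$\zeta=2^{-p},\qquad M=3/\zeta .$$
Define
$$\mathbb Tv(s,x)=\operatorname*{opt}_{a\in A(x)}\Big\{r(s,x,a)+\sum_y\int v(s-t,y)\,Q(dt,y|x,a)\Big\}.$$

**Lemma 3.1.** On $(-\infty,2]$, the functions $U^\pi(\cdot,x)$ and $U^*(\cdot,x)$ are nondecreasing, vanish for $s\le0$, and are bounded by $M$. Moreover, $\mathbb T^k0\uparrow U^*$ and $U^*=\mathbb TU^*$ there.

*Proof.* The first two properties are inherited from $r$. Admissibility gives $\mathbb E[T_{n+1}\wedge1\mid\mathcal F_n]\ge\zeta$, while $\sum_{n:S_n<2}(T_{n+1}\wedge1)\le3$. Hence the expected number of epochs before time $2$ is at most $M$ under every policy. This proves the bound.

By backward induction, $\mathbb T^k0$ is the optimal expected sum of the first $k$ terms. The remaining terms have expectation at most $M\,\mathbb P(S_k<2)\le M^2/k$, uniformly in the policy. So $\mathbb T^k0\to U^*$ uniformly, and the equation follows. ∎

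Let $f^*(s,x)$ be the first action attaining the optimum in $\mathbb TU^*(s,x)$. This is a measurable function.

**Notation.** For $u,v,\alpha\ge0$, write
$$u\preceq_\alpha v\quad\text{if}\quad\sigma\log\frac{u+\zeta}{v+\zeta}\le\alpha .$$
This says that $u$ is at least as good as $v$, up to the error $\alpha$. Write $u\approx_\alpha v$ if both $u\preceq_\alpha v$ and $v\preceq_\alpha u$. The following rules hold for either sign of $\sigma$.

- (P1) If $u\preceq_\alpha v\preceq_{\alpha'}w$, then $u\preceq_{\alpha+\alpha'}w$.
- (P2) If $R,Y,Y'$ are nonnegative and integrable, and $Y\preceq_\alpha Y'$ almost surely, then $\mathbb E[R+Y]\preceq_\alpha\mathbb E[R+Y']$. The same holds for conditional expectations.
- (P3) If $\sigma(u-v)\le\alpha\zeta$, then $u\preceq_\alpha v$.
- (P4) If $u\preceq_\alpha v$, then $u\wedge M\preceq_\alpha v\wedge M$.

### The rounded clocks

Fix a rational $\varepsilon\in(0,1]$ and let $\delta=\varepsilon/(3p+3)$. Let $\Lambda$ be the least power of two with $\Lambda\ge3mp/\delta$. Let $\beta\ge1$ be the least power of two with
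$$32\beta\Lambda\,2^{-\beta/(32\Lambda)}\le\delta\zeta^2.\tag{3.1}$$
Put
$$K=8\beta\Lambda,\qquad\rho=\delta/K,\qquad h_j=2^{j-p+1}/K,\qquad b_j=\beta h_j\qquad(0\le j\le p).$$
At *level* $j$, the number $h_j$ is the grid width and $b_j$ is the safety margin. We have
$$Kh_p=2,\qquad h_0\le b_j\le\tfrac18,\qquad3b_0\le\zeta .\tag{3.2}$$
Since $\beta=O(\Lambda(p+\log\Lambda))$, we also have $K=O\big(m^2p^4\varepsilon^{-2}(p+\log(m/\varepsilon))\big)$.

Fix a level, and write $h=h_j$ and $b=b_j$. The rounded times are
$$\tilde T_n=h\lfloor T_n/h+\xi_n\rfloor,\qquad\tilde S_n=\tilde T_1+\dots+\tilde T_n .$$
Given $T_n$, the variable $\tilde T_n$ has mean $T_n$. We call the $n$th jump a *tick* if $\tilde T_n>0$. Given $T_n$, this has probability $1\wedge(T_n/h)$. Since $h\le1$, admissibility gives
$$\mathbb P(\tilde T_{n+1}>0\mid\mathcal F_n)\ge\zeta .\tag{3.3}$$
Let $\kappa_0=0$, and let $\kappa_i$ be the index of the $i$th tick. Then $\mathbb E\kappa_K\le K/\zeta$.

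Given a policy, an initial state and a stopping time $\nu\le\kappa_K$, define
$$J(s,F)=\mathbb E\Big[\sum_{n<\nu}r(s-S_n,X_n,A_n)+F(s-S_\nu,X_\nu)\Big].$$
Define $\tilde J(s,F)$ in the same way, with $\tilde S$ in place of $S$. The policy and $\nu$ are held fixed when $s$ varies.

**Lemma 3.2.** Let $F:(-\infty,2]\times E\to[0,M]$ be nondecreasing in its first variable. If $s\le2$ and $s+\sigma b\le2$, then
$$J(s,F)\preceq_\delta\tilde J(s+\sigma b,F)\qquad\text{and}\qquad\tilde J(s,F)\preceq_\delta J(s+\sigma b,F).$$

*Proof.* Let $D_n=(\tilde S_n-S_n)/h$, and let $N_n$ count the ticks among the first $n$ jumps. We claim that $\exp(\lambda D_n-\lambda^2N_n)$ is a supermartingale for $|\lambda|\le1/2$. To see this, condition on $\mathcal F_{n-1}$, $T_n$ and $X_n$.

If $T_n\ge h$, the jump is a tick. The increment of $D$ has mean zero and lies in an interval of length one. By Hoeffding's lemma, the next factor of the process has expectation at most $e^{\lambda^2/8-\lambda^2}\le1$.

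If $q=T_n/h<1$, that expectation is
$$e^{-\lambda q}\big(1+q(e^{\lambda-\lambda^2}-1)\big)\le e^{-\lambda q}(1+\lambda q)\le1,$$
because $\log(1+\lambda)\ge\lambda-\lambda^2$. This proves the claim.

Let $\eta$ be the first $n$ with $|D_n|>\beta$. The maximal inequality with $\lambda=\pm\beta/(2K)$ gives
$$\mathbb P(\eta\le\kappa_K)\le2e^{-\beta^2/(4K)}=2e^{-\beta/(32\Lambda)} .$$

Now let $t+b\le2$. For $n<\eta$ we have $|\tilde S_n-S_n|\le b$. By monotonicity, each term of $J(t,F)$ with index below $\eta$ is at most the corresponding term of $\tilde J(t+b,F)$. Further terms occur only if $\eta\le\nu$, and their sum is at most $\kappa_K-\eta+M$. By (3.3), its conditional expectation given $\mathcal F_\eta$ is at most $(K+3)/\zeta\le2K/\zeta$. Therefore, by (3.1),
$$J(t,F)-\tilde J(t+b,F)\le4K\zeta^{-1}e^{-\beta/(32\Lambda)}\le\delta\zeta .$$
The same argument applies with the two clocks exchanged. Take $t=s$ if $\sigma=1$ and $t=s-b$ if $\sigma=-1$, and use (P3). ∎

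### The recursion

Let $\Gamma=h_0\mathbb Z\cap(-\infty,2]$. For $s\le1$, let $[s]$ be $s$ rounded to $\Gamma$, upwards if $\sigma=1$ and downwards if $\sigma=-1$. Note that $1\in\Gamma$, and that every $h_j$ and $b_j$ is a multiple of $h_0$.

Let $\mathcal M$ be the set of functions $F:\Gamma\times E\to[0,\infty)$ that are nondecreasing in the first variable $u$ and vanish for $u\le0$. For $F\in\mathcal M$, the optimal cost up to the first tick of level $j$ is
$$\mathbb H_jF(u,x)=\operatorname*{opt}_\pi\mathbb E^\pi_x\Big[\sum_{n<\kappa_1}r(u,X_n,A_n)+F(u-\tilde S_{\kappa_1},X_{\kappa_1})\Big].\tag{3.4}$$
Clearly $\mathbb H_jF\in\mathcal M$.

For fixed $u$, (3.4) is a Markov decision problem on $E$ without a horizon. Its optimality equation is
$$v(x)=\operatorname*{opt}_a\Big\{R(x,a)+\sum_yP(y|x,a)v(y)\Big\},\tag{3.5}$$
where, for one jump from $(x,a)$,
$$P(y|x,a)=\mathbb P(\tilde T_1=0,\ X_1=y),\qquad R(x,a)=r(u,x,a)+\mathbb E\big[F(u-\tilde T_1,X_1)\mathbf 1_{\{\tilde T_1>0\}}\big].$$
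By (3.3), the row sums of $P$ are at most $1-\zeta$. So (3.5) is a discounted problem. It has a unique solution and an optimal stationary rule, and both are found by linear programming [16, Chapter 6].

Put $Z_{p+1}(s,x)=M\mathbf 1_{\{s>0\}}$ if $\sigma=1$, and $Z_{p+1}=0$ if $\sigma=-1$. For $j=p,\dots,0$, choose any $W_{j,i}\in\mathcal M$ such that, on $\Gamma\times E$,
$$W_{j,K}=Z_{j+1},\qquad W_{j,i}\approx_\rho\operatorname{opt}\{Z_{j+1},\ \mathbb H_jW_{j,i+1}\}\quad(i=K-1,\dots,0).\tag{3.6}$$
Then define, for all real $s$,
$$Z_j(s,x)=\mathbf 1_{\{s>0\}}\big(M\wedge W_{j,0}([s\wedge1]+\sigma b_j,\,x)\big).\tag{3.7}$$
Each $Z_j$ is nondecreasing in $s$, with values in $[0,M]$. The recursion (3.6) is itself a stopping problem, in which stopping means switching to the next level. The switch is forced after $K$ ticks.

We associate policies $\pi_{j,s}$ with the recursion, for $s\le1$. If $j=p+1$ or $s\le0$, take any fixed deterministic stationary policy. Otherwise put $u_0=[s]+\sigma b_j$, and call $u_i=u_0-\tilde S_{\kappa_i}$ the *reading* after $i$ ticks. At epoch $\kappa_i$, in state $y$, the options are as follows.

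- Switch to the next level. This option has value $Z_{j+1}(u_i,y)$.
- If $i<K$, use a stationary rule until the next tick. Its value is the expectation in (3.4) at $(u_i,y)$, with $F=W_{j,i+1}$.

The policy takes an option whose value is $\approx_\rho$ the best value, chosen as a function of $(j,i,u_i,y)$. When it switches, at epoch $\nu$, it continues with $\pi_{j+1,\,s-S_\nu}$.

**Lemma 3.3.** Fix a level $j$ and an initial state $x$.

(a) For every $u_0\in\Gamma$, every policy and every stopping time $\nu\in\{\kappa_0,\dots,\kappa_K\}$, we have $W_{j,0}(u_0,x)\preceq_\delta\tilde J(u_0,Z_{j+1})$.

(b) Let $0<s\le1$. For $\pi_{j,s}$, its initial reading $u_0$ and its switching epoch $\nu$, we have $\tilde J(u_0,Z_{j+1})\preceq_{2\delta}W_{j,0}(u_0,x)$.

*Proof.* On $\{\nu\ge\kappa_i\}$, let $Y_i$ be the conditional expectation, given $\mathcal F_{\kappa_i}$, of the sum of the terms of $\tilde J(u_0,Z_{j+1})$ with index at least $\kappa_i$. On $\{\nu=\kappa_i\}$ we have $Y_i=Z_{j+1}(u_i,X_{\kappa_i})$. On $\{\nu>\kappa_i\}$ we have
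$$Y_i=\mathbb E\Big[\sum_{\kappa_i\le n<\kappa_{i+1}}r(u_i,X_n,A_n)+Y_{i+1}\Bigm|\mathcal F_{\kappa_i}\Big].$$
Backward induction, using (3.4), (3.6) and (P2), gives $W_{j,i}(u_i,X_{\kappa_i})\preceq_{(K-i)\rho}Y_i$.

Under $\pi_{j,s}$, the chosen option has value $\preceq_{2\rho}W_{j,i}(u_i,X_{\kappa_i})$. The same induction then gives $Y_i\preceq_{2(K-i)\rho}W_{j,i}(u_i,X_{\kappa_i})$. Take $i=0$ in both statements. ∎

The first consequence is that the policies achieve the computed values in real time.

**Proposition 3.4.** For $0\le j\le p+1$, $s\le1$ and $x\in E$,
$$U^{\pi_{j,s}}(s,x)\preceq_{3\delta(p+1-j)}Z_j(s,x).$$

*Proof.* The cases $j=p+1$ and $s\le0$ follow from Lemma 3.1. Suppose the claim holds for $j+1$, and let $s>0$. Condition at the switching epoch and use the induction hypothesis. Then apply Lemma 3.2, monotonicity and Lemma 3.3(b), in that order:
$$\begin{aligned}
U^{\pi_{j,s}}(s,x)&\preceq_{3\delta(p-j)}J(s,Z_{j+1})\preceq_\delta\tilde J(s+\sigma b_j,Z_{j+1})\\
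&\preceq_0\tilde J(u_0,Z_{j+1})\preceq_{2\delta}W_{j,0}(u_0,x).
\end{aligned}$$
The left side is at most $M$, so (P1), (P4) and (3.7) complete the proof. ∎

The next proposition is the central step. The margins grow geometrically with the level, but only the margin of the starting level appears in the estimate.

**Proposition 3.5.** For $0\le j\le p$, $s\in\mathbb R$ and $x\in E$,
$$Z_j(s,x)\preceq_{3\delta(p+1-j)}U^*\big((s\wedge1)+3\sigma b_j,\,x\big).$$

*Proof.* We use backward induction on $j$. If $s\le0$, the left side is zero, and so is the right side when $\sigma=-1$. The claim is then immediate. Both sides are constant for $s\ge1$. So let $0<s\le1$, and put $u_0=[s]+\sigma b_j$.

Call $u\in\Gamma$ *good* if
$$Z_{j+1}(u,y)\preceq_{\delta+3\delta(p-j)}U^*(u,y)\quad\text{for all }y\in E.$$
We first show that on every path one of the readings $u_0,\dots,u_K$ is good. We use only that $u_{i+1}\le u_i-h_j$.

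If $j=p$, then $u_K\le u_0-2\le0$. Both functions vanish there, so $u_K$ is good.

If $j<p$, consider
$$L(u)=\sum_{y\in E}\log\big(U^*(u,y)+\zeta\big),\qquad u\le2 .$$
Every summand is nondecreasing, and the total increase of $L$ is at most
$$m\log(1+M/\zeta)=m\log(1+3\cdot4^p)\le3mp\le\Lambda\delta .$$
For $i=0,6\beta,12\beta,\dots,6\beta\Lambda$, take the interval with endpoints $u_i$ and $u_i+6\sigma b_j$. These indices are at most $K$, and the corresponding readings are at least $6b_j$ apart. Hence the $\Lambda+1$ intervals have disjoint interiors. By (3.2) they lie in $(-\infty,2]$. On one of them, therefore, $L$ increases by at most $\delta$.

Let $u$ be the corresponding reading. Since $b_{j+1}=2b_j$, the induction hypothesis gives, for every $y$,
$$Z_{j+1}(u,y)\preceq_{3\delta(p-j)}U^*\big((u\wedge1)+6\sigma b_j,y\big)\preceq_0U^*(u+6\sigma b_j,y)\preceq_\delta U^*(u,y).$$
The middle step is monotonicity if $\sigma=1$. It is an equality if $\sigma=-1$, because then $u\le1$. Thus $u$ is good.

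Now put $s'=u_0+\sigma b_j$, and use the policy $A_n=f^*(s'-S_n,X_n)$. Let $\nu$ be the first of $\kappa_0,\dots,\kappa_K$ with a good reading. By Lemma 3.1,
$$\sum_{k<n}r(s'-S_k,X_k,A_k)+U^*(s'-S_n,X_n)$$
is a martingale with bounded increments. Since $\mathbb E\nu<\infty$, optional stopping gives $J(s',U^*)=U^*(s',x)$. Lemma 3.3(a), the choice of $\nu$ and Lemma 3.2 now give
$$W_{j,0}(u_0,x)\preceq_\delta\tilde J(u_0,Z_{j+1})\preceq_{\delta+3\delta(p-j)}\tilde J(u_0,U^*)\preceq_\delta J(s',U^*)=U^*(s',x).$$
Finally, $\sigma(s'-s)\le h_0+2b_j\le3b_j$, so $U^*(s',x)\preceq_0U^*(s+3\sigma b_j,x)$. The last quantity is at most $M$, and (P1) and (P4) complete the proof. ∎

The good readings depend on the unknown function $U^*$. The algorithm does not have to locate them, because (3.6) optimizes over the switching epoch.

**Lemma 3.6.** Under Assumption 2.1, step functions satisfying (3.6) and (3.7) can be computed deterministically in time polynomial in $\ell$, $p$ and $1/\varepsilon$. So can each choice of an option by $\pi_{j,s}$.

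*Proof.* There are $(p+1)K$ functions to construct. Since $\|\mathbb H_jF\|\le\|F\|+1/\zeta$, (3.6) implies
$$\|W_{j,i}\|\le e^\delta(M+K/\zeta+\zeta)\le2(K+4)/\zeta .\tag{3.8}$$
Suppose that $Z_{j+1}$ and $F=W_{j,i+1}$ are stored as lists of steps. Let $G=\operatorname{opt}\{Z_{j+1},\mathbb H_jF\}\in\mathcal M$.

*Evaluation of $G$ at a point $u$.* For $h=h_j$ and integers $k\ge0$,
$$\mathbb P(\tilde T_1\le kh,\ X_1=y)=\frac{I((k+1)h,y|x,a)-I(kh,y|x,a)}{h}.$$
This gives $P$. Write $F(\cdot,y)=\sum_z\alpha_{z,y}\mathbf 1_{[z,2]}$, where $z$ runs over its steps. Then
$$R(x,a)=r(u,x,a)+\sum_{y,z}\alpha_{z,y}\,\mathbb P(0<\tilde T_1\le u-z,\ X_1=y).$$
The term $r$ is also obtained from $I$. So $P$ and $R$ can be computed to any polynomial number of bits in polynomial time.

Replace their entries by nonnegative rational lower approximations with error at most $\gamma$. The row sums of $P$ remain at most $1-\zeta$. By the resolvent identity, the value of each stationary rule changes by at most $\gamma\zeta^{-1}(1+m\|R\|/\zeta)$. A polynomial number of bits makes this at most $\rho\zeta/4$.

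Solve the rounded problem (3.5) by linear programming, and compare the result with $Z_{j+1}(u,\cdot)$. By (P3), this gives a number $\check G(u,x)\approx_{\rho/4}G(u,x)$. It also gives an option whose true value is $\approx_{\rho/2}G(u,x)$. We set $\check G(0,x)=0$.

*Compression.* This follows [8], allowing for inexact evaluation. Fix $x$ and omit it from the notation. Put $v_k=\zeta((1+\rho/4)^k-1)$. For each $k\ge1$ with $v_k\le\check G(2)$, bisection finds $z_k\in\Gamma\cap(0,2]$ with
$$\check G(z_k-h_0)<v_k\le\check G(z_k).$$
This does not require $\check G$ to be monotone. Let $W_{j,i}(u)$ be the largest $v_k$ with $z_k\le u$, or $v_0=0$ if there is none. Then $W_{j,i}\in\mathcal M$.

Suppose $W_{j,i}(u)=v_k$. If $k\ge1$, then $G(u)\ge G(z_k)$, and hence $G(u)+\zeta\ge e^{-\rho/4}(v_k+\zeta)$. This inequality is trivial for $k=0$. In the other direction, either $\check G(2)<v_{k+1}$ or $u\le z_{k+1}-h_0$. In both cases monotonicity of $G$ gives
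$$G(u)+\zeta\le e^{\rho/4}(v_{k+1}+\zeta)\le e^{\rho/2}(v_k+\zeta).$$
Thus (3.6) holds.

By (3.8), only $O(\rho^{-1}(p+\log K))$ values of $k$ occur. Each needs $O(p+\log K)$ evaluations. All stored values are among these $v_k$ and $M$, and all steps lie on $\Gamma\cap[0,2]$. So the lists and their entries have polynomial length throughout. ∎

We can now state the main results on SMDPs.

**Theorem 3.7 (General sojourn laws).** Suppose that Assumption 2.1 holds, $p$ is admissible and $\varepsilon\in(0,1]$. Use the normalized units $T=C=1$, and let $\zeta=2^{-p}$. In time polynomial in $\ell$, $p$ and $1/\varepsilon$, a deterministic algorithm computes a step function $Z_0$ and a description of randomized policies $\pi_s$ such that
$$U^*(s,x)\preceq_0U^{\pi_s}(s,x)\preceq_\varepsilon Z_0(s,x)\preceq_\varepsilon U^*(s+\sigma\zeta,x)$$
for all $s\in[0,1]$ and $x\in E$.

*Proof.* Put $\pi_s=\pi_{0,s}$. Apply Propositions 3.4 and 3.5 with $j=0$, noting that $3\delta(p+1)=\varepsilon$ and $3b_0\le\zeta$. Lemma 3.6 gives the running time. ∎

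For explicit models, both the additive error and the shift can be removed. We return to the original units.

**Theorem 3.8 (Fully polynomial scheme).** Consider an explicit SMDP with nonnegative $c$ and $g$, to be either minimized or maximized. Given $x\in E$ and $\varepsilon\in(0,1]$, a deterministic algorithm computes a number $\hat U$ and a description of a randomized policy $\pi$ such that
$$|\hat U-U^*(T,x)|\le\varepsilon\,U^*(T,x),\qquad|U^\pi(T,x)-U^*(T,x)|\le\varepsilon\,U^*(T,x).$$
The running time, and the time $\pi$ spends on each decision, are polynomial in $\ell$ and $1/\varepsilon$. The policy uses one biased coin toss per jump.

*Proof.* Scale the costs to be integers, and let $w$ be the smallest listed probability. We first show that $U^*(T,x)$ is either zero or at least $w^m$, and that we can decide which.

Call $(x,a)$ *costly* if $c(x,a)+g(x,a)>0$. Put $d_0\equiv\infty$. Let $e_k(x,a)=0$ for costly pairs. For the other pairs, let $e_k(x,a)$ be the minimum of $t+d_k(y)$ over the listed outcomes $(y,t)$. Define
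$$d_{k+1}(x)=\begin{cases}\max_ae_k(x,a),&\sigma=1,\\ \min_ae_k(x,a),&\sigma=-1.\end{cases}$$
For integers $s\ge1$, we have $r(s,x,a)\ge1$ on costly pairs and $r(s,x,a)=0$ otherwise. By induction, for every integer $s\le T$,
$$\mathbb T^k0(s,x)=0\ \text{ if }s\le d_k(x),\qquad\mathbb T^k0(s,x)\ge w^k\ \text{ if }s>d_k(x).\tag{3.9}$$

The sequences $d_k$ and $e_k$ are nonincreasing with values in $\mathbb N\cup\{\infty\}$. So they are eventually constant, with limits $d$ and $e$. Suppose $d(x)<\infty$. An action with $e(x,a)\le d(x)$ is either costly or has an outcome with $t+d(y)\le d(x)$. In the second case $d(y)<d(x)$, since $t\ge1$. Induction on $k$ therefore shows that $d_k(x)=d(x)$ whenever fewer than $k$ states have a smaller value of $d$. Hence $d=d_m$, which is computable in polynomial time.

If $T\le d(x)$, then $U^*(T,x)=0$ by (3.9). For maximization any policy is then optimal. For minimization, choose in each state $y$ an action with $e(y,a)=d(y)$. While the remaining time is positive, it is then at most $d(X_n)$, and no costly action is used.

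If $T>d(x)$, then $U^*(T,x)\ge w^m$. Choose $p$ with
$$2^p>2T\qquad\text{and}\qquad2^{-p}C\le\varepsilon w^m .$$
Such a $p$ is admissible and can be taken polynomial in $\ell$ and $\log(1/\varepsilon)$. Pass to normalized units and put $u=U^*(1,x)$, so that $\zeta\le\varepsilon u$.

No decision epoch lies in $[1-2\zeta,1)$, because epochs were integers before normalization. So on $[1-2\zeta,1]$ the lump costs do not depend on the horizon. Every $U^\pi(\cdot,x)$, and hence $U^*(\cdot,x)$, varies there by at most $2\zeta\|c\|\le\zeta$.

Apply Theorem 3.7 at $s=1-\zeta$. Both $Z_0(s,x)+\zeta$ and $U^{\pi_s}(s,x)+\zeta$ lie in $[e^{-2\varepsilon}u,\ e^{2\varepsilon}(u+\zeta)]$. Hence $Z_0(s,x)$ and $U^{\pi_s}(1,x)$ are both $(1+O(\varepsilon))u$, with an absolute constant. Dividing $\varepsilon$ by this constant gives the stated accuracy.

At each jump the policy rounds one sojourn time, which takes one coin toss. It then chooses at most one option at each level. Lemma 3.6 bounds the time needed. ∎

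**Corollary 3.9 (Staying within a budget).** Consider a finite Markov decision process with rational transition probabilities, nonnegative integer transition weights, a target state and an integer budget $B\ge0$, all written in binary. Let $P^*$ be the maximal probability of reaching the target from a given state with total weight at most $B$. There is an FPTAS for $P^*$, which also yields a randomized policy with success probability at least $(1-\varepsilon)P^*$.

*Proof.* Only the zero weights need attention. Let $m$ and $w$ be as above, and put $H=\lceil(B+1)mw^{-2m}/\varepsilon\rceil$. Replace each weight $t$ by the sojourn time $Ht+1$, and take $T=H(B+1)$. At the target, pay a lump reward $1$ and move to an absorbing state. There are no other rewards.

A path to the target with weight $t$ and $k$ steps earns the reward if and only if $Ht+k<T$. This condition implies $t\le B$, and it holds whenever $t\le B$ and $k<H$.

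The original problem is a finite reachability problem on pairs of a state and a remaining budget. So it has an optimal deterministic policy depending only on that pair [16, Chapter 7]. Under this policy, call a non-target pair *live* if its success probability is positive. From a live pair, with probability at least $w^m$, the process reaches the target or lowers the budget within $m$ steps. Thus the expected number of steps taken from live pairs is at most $(B+1)mw^{-m}$.

A successful path visits only live pairs before the target. By Markov's inequality, success in $H$ or more steps has probability at most $\varepsilon w^m$. If $P^*>0$, deleting cycles from a successful path shows that $P^*\ge w^m$. So the value of the SMDP lies in $[(1-\varepsilon)P^*,P^*]$. Apply Theorem 3.8, with $\varepsilon/2$ in place of $\varepsilon$ throughout. ∎

## 4. Computation of nearly optimal stopping times

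For the problem of Section 2, neither randomization nor a shift of the horizon is needed.

**Theorem 4.1 (Threshold stopping times).** Let $\varepsilon\in(0,1]$ and $C=\|g\|+2T\|c\|$.

(a) Suppose that Assumption 2.1 holds and $p$ is admissible. In time polynomial in $\ell$, $p$ and $1/\varepsilon$, a deterministic algorithm computes a step function $\bar V$ and thresholds $\theta(x)\in[0,T]$ with the following property. For $s\in[0,T]$, let
$$\tau_s=\inf\{n:\ s-S_n>\theta(X_n)\}.$$
Then, for every $x\in E$, both $\bar V(s,x)$ and $V^{\tau_s}(s,x)$ lie in
$$\big[\,V^*(s,x),\ (1+\varepsilon)V^*(s,x)+2^{-p}C\,\big].$$

(b) For an explicit model and a given initial state $x$, the same can be achieved at $(T,x)$ without the additive term, in time polynomial in $\ell$ and $1/\varepsilon$.

*Proof.* (a) As in [5], add a state $\Delta$, and regard continuing and stopping as actions. Continuing has kernel $Q$, cost rate $c(x)$ and no lump cost. Stopping has lump cost $g(x)$ and cost rate zero, and leads to $\Delta$ after time $T$. The state $\Delta$ is free of cost and returns to itself after time $T$. The value iterates of this SMDP coincide with those of (2.1). Hence $U^*=V^*$ on $[0,2T]\times E$. We extend $V^*$ by zero to negative horizons.

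Any stopping time $\tau$ may be replaced by $\infty$ on $\{S_\tau\ge s\}$. This shows that
$$V^*(s+t,x)\le V^*(s,x)+t\|c\|\qquad(s,t\ge0).\tag{4.1}$$

Pass to normalized units, and apply Theorem 3.7 with $\varepsilon/8$ and $p+2$. Thus $\zeta=2^{-p-2}$. Put $\bar V=(1+\varepsilon/4)(Z_0+\zeta)$. Since $e^{\varepsilon/8}\le1+\varepsilon/4$, Theorem 3.7 and (4.1) give
$$V^*\le\bar V\le(1+\varepsilon/4)^2(V^*+2\zeta)\le(1+\varepsilon)V^*+2^{-p}.\tag{4.2}$$

By (3.7), $\bar V(\cdot,x)$ is a nondecreasing left-continuous step function. Hence
$$\{s\in(0,1]:\ g(x)\le\bar V(s,x)\}=(\theta(x),1]\tag{4.3}$$
for a computable $\theta(x)\in[0,1]$.

At an epoch before $\tau_s$, either no time remains or $V^*\le\bar V<g$ at the current state and remaining time. In both cases continuing attains the optimum in the optimality equation. Iterating that equation and using monotone convergence, we obtain
$$V^*(s,x)\ge\mathbb E_x\Big[\int_0^{S_{\tau_s}\wedge s}c(X(t))\,dt+V^*(s-S_{\tau_s},X_{\tau_s})\mathbf 1_{\{\tau_s<\infty\}}\Big].$$
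On $\{\tau_s<\infty\}$ we have $S_{\tau_s}<s$. There (4.2) and (4.3) give
$$g(X_{\tau_s})\le(1+\varepsilon)V^*(s-S_{\tau_s},X_{\tau_s})+2^{-p}.$$
Therefore $V^{\tau_s}(s,x)\le(1+\varepsilon)V^*(s,x)+2^{-p}$, which proves (a).

(b) Use the alternative established in the proof of Theorem 3.8. If the value is positive, it has a computable lower bound of polynomial length. A polynomial choice of $p$ then absorbs the additive term. If the value is zero, use the stationary policy found there. It is a threshold rule with all thresholds in $\{0,T\}$. ∎

We close with two limits of these results. The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless every #P function is computable in polynomial time. Also, the SMDPs of [5] allow a general terminal cost, charged on the state and action at time $T$. Such a cost destroys monotonicity in the horizon, and Theorem 3.8 does not extend to it. Both reductions are adaptations of known ones; see [7, 13].

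**Proposition 4.2.**

(a) For explicit stopping problems, it is #P-hard to compute $V^*(T,x)$ with relative error $2^{-k}$, where $k$ is given in unary.

(b) For explicit SMDPs with a terminal cost in $\{0,1\}$, no polynomial time algorithm approximates the minimal expected cost within any finite ratio.

*Proof.* (a) Given positive integers $a_1,\dots,a_q$ and $B$, take states $0,\dots,q$. From $i-1$ the process moves to $i$ after time $1$ or $1+a_i$, with equal probabilities. State $q$ returns to itself after time $1$ and has cost rate $1$. The other rates are zero, and $g\equiv q+B+1$.

For $s\le q+B+1$, stopping is never useful. So $V^*(s,0)=\mathbb E(s-q-Y)^+$, where $Y$ is a uniformly random subset sum of the $a_i$. Hence
$$V^*(q+B+1,0)-V^*(q+B,0)=\mathbb P(Y\le B).$$
Polynomially many bits of these two values determine the number of knapsack solutions. Computing that number is #P-hard (see [6]).

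(b) A countdown game is played on a finite directed graph with positive binary edge lengths. From a vertex $x$ with counter $s$, the first player chooses a length $t\le s$ that occurs on an outgoing edge. The second player chooses an outgoing edge of that length, and the counter decreases by $t$. The first player wins if and only if the counter reaches zero. Deciding the winner is EXPTIME-complete [13].

Build an SMDP in which action $t$ leads from $x$ to a new state $(x,t)$ after time $1$. From $(x,t)$, after time $2t-1$, the process moves to the end of a uniformly chosen edge of length $t$ leaving $x$. A vertex without outgoing edges leads to a new absorbing state after time $1$. The terminal cost is $1$ on the new states and $0$ on the vertices, and there are no other costs.

With horizon $2s$, the cost is zero exactly when a partial sum of the chosen lengths equals $s$. So the minimal expected cost is zero if and only if the first player wins. An approximation within a finite ratio would decide this, contradicting $\mathrm P\ne\mathrm{EXPTIME}$. ∎

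**An algorithm (for the stopping time of Theorem 4.1(a))**

*Step 1 (Initialization).* Form the SMDP in the proof of Theorem 4.1, and normalize time and cost. Compute the parameters of Section 3 for $\varepsilon'=\varepsilon/8$ and $p'=p+2$. Set $Z_{p'+1}=M\mathbf 1_{\{s>0\}}$ and $j=p'$.

*Step 2 (One level).* Set $W_{j,K}=Z_{j+1}$. For $i=K-1,\dots,0$, obtain $W_{j,i}$ by compressing $\min\{Z_{j+1},\mathbb H_jW_{j,i+1}\}$ as in Lemma 3.6.

*Step 3 (Next level).* Compute $Z_j$ from (3.7). If $j>0$, replace $j$ by $j-1$ and return to Step 2.

*Step 4 (Stopping time).* Put $\bar V=(1+\varepsilon/4)(Z_0+2^{-p'})$ and read off $\theta$ from (4.3). Stop at the first epoch at which the remaining time exceeds the threshold of the current state.
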